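# Certifying Reliability below the Wilks Sample Size: The Cost in Code Calls for Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the failure probability of a black-box system must be certified to be below $\alpha$, with type I error $\beta$, from $n$ observations of its $d$-dimensional input and $m$ calls to the code. Without assumptions on the input distribution, this requires about $n_W=\log(1/\beta)/\alpha$ observations. Perrin, Reygner and Chabridon work below this size with parametric models, and ask whether nonparametric estimates can do the same. We answer this question for log-concave inputs in high dimension. Let $\beta$ be fixed, let $\log(1/\alpha)=d^{o(1)}$, and let $n$ lie between a large constant times $d$ and a fixed fraction of $n_W$. The smallest budget of a valid rule that certifies every code that never fails is then $m=\exp(d^{2/3+o(1)})$. If the standardized Fisher information per coordinate is known to be bounded by a sufficiently large constant, the exponent $2/3$ becomes $1/2$. Both budgets are attained by sampling from a kernel density estimate. The lower bounds hold for all adaptive rules, even those that only need to succeed on standard Gaussian data.

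*Keywords:* Reliability Analysis, Safety Margins, Log-Concave Distributions, Lower Bounds, Kernel Estimation

## 1. Introduction

Consider a deterministic code $y:\mathbb R^d\to\mathbb R$ with failure domain $\mathcal F=\{y\le s^\star\}$. Its input has an unknown distribution $\mu$, observed through an i.i.d. sample $X_1,\dots,X_n$. We wish to certify that $p_{\rm f}=\mu(\mathcal F)$ is below an acceptable risk $\alpha$, while wrongly certifying an unsafe system with probability at most $\beta$.

When $n\ge n_W:=\log(1/\beta)/\alpha$, it suffices to run the code on $\lceil n_W\rceil$ observations and to certify if none fails. This is Wilks' argument [13]. For substantially smaller $n$, some assumption on $\mu$ is needed, since an unobserved mass $\alpha$ could lie anywhere.

Perrin, Reygner and Chabridon [11] study this second regime, in which $n$ is imposed but the number $m$ of code calls can be chosen. One of their methods fits a parametric input model, samples from it, and adds a worst-case safety margin to the resulting estimate of $p_{\rm f}$. Their experiments use Gaussian and uniform inputs and a budget of order $1/p_{\rm f}$. Their conclusion asks whether nonparametric estimates can also give useful decision criteria.

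We study this question for log-concave distributions, a standard nonparametric class that contains both of their models and allows dependent inputs. Two lines of earlier work are related.

- In rare-event simulation, certified bounds for black boxes have been obtained for a known input distribution under structural assumptions on the failure domain [3]. The effect of input tail uncertainty on sums is analyzed in [9]. Here both the distribution and the failure domain are unknown, and the latter is arbitrary.
- In convex geometry, polynomially many random points do not suffice to learn a convex body [8], or even to approximate its volume [6]. These results do not settle certification, which only requires finding one point of $\mathcal F$ and can exploit the neighborhoods of the observations.

We show that certification is possible with $O(d)$ observations, and we determine the logarithm of the optimal budget up to powers of $\log n$, for large $d$ and $n\le\exp(d^{1/20})$. We know of no earlier upper or lower bound for this problem. One consequence is that, in high dimension, giving up one percent of Wilks' sample turns a polynomial budget into a stretched exponential one.

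The sampling scheme is the smoothed bootstrap [12]. For the lower bound, we borrow from Eldan [6] the use of Poisson deletions with a calibrated radial profile, and from random constraint satisfaction the device of planting [1]. The new part is the analysis of calls placed near the observations, which produces the exponents.

Section 2 states the result. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. Four lemmas are proved in the Appendix.

**Notations.** We write $Z$ for a standard Gaussian vector independent of everything else, and $\gamma_d$ for its law. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $h$ is differential entropy. Positive constants $c,C$ may change from line to line and depend only on $\beta$ and on the constant $\Delta_0$ introduced below. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the other parameters.

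## 2. Statistical test formalism with a budget of code calls

A *rule with budget $m$* receives the sample and may use auxiliary randomness. It calls $y$ at no more than $m$ adaptively chosen points of $\mathbb R^d$, and then decides whether to certify.

**Definition 1.** A rule is *valid* on a class $\mathcal P$ if it certifies with probability at most $\beta$ for every $\mu\in\mathcal P$ and every measurable code with $p_{\rm f}\ge\alpha$. It is *complete* if it certifies with probability one whenever $\mathcal F=\emptyset$.

The analysis in [11] separates regular densities from those with a sharp boundary. We quantify this distinction. For a density $f$ with covariance $\Sigma$ and Fisher information matrix $\mathcal I=\int\nabla f\,\nabla f^\top/f$, let
$$\kappa(f)=\operatorname{tr}(\Sigma\mathcal I)/d,$$
with $\kappa(f)=\infty$ if $f$ is not weakly differentiable. This index is affine invariant and at least $1$. It equals $1$ for Gaussian laws and $\infty$ for uniform laws.

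Let $\mathcal P_\kappa$ be the class of log-concave densities with $\kappa(f)\le\kappa$, so that $\mathcal P_\infty$ contains all log-concave densities. Let $m^\star$ be the smallest budget of a complete rule that is valid on $\mathcal P_\kappa$. Set
$$L=\log\frac1\alpha,\qquad \ell=\log n,\qquad \Delta=\log\frac{n_W}{n},\qquad 
\Psi=\min\big\{d,\ (d\Delta)^{2/3},\ \Delta\sqrt{\kappa d}\big\}.$$

**Theorem 1.** *Fix $\beta\in(0,1)$ and $\Delta_0>0$. There are constants $c,C,d_0,\kappa_0>0$, depending only on $\beta$ and $\Delta_0$, with the following property. If*
$$d\ge d_0,\qquad Cd\le n\le\exp(d^{1/20}),\qquad \Delta\ge\Delta_0,\qquad \kappa_0\le\kappa\le\infty,$$
*then*
$$c\,\big(L+\Psi/\ell^{5}\big)\ \le\ \log m^\star\ \le\ C\,\big(L+\Psi\ell\big).$$
*The lower bound remains true if completeness is only required for $\mu=\gamma_d$ and the constant code $y\equiv s^\star+1$.*

Since $L=\Delta+\ell-\log\log(1/\beta)$, the following is immediate.

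**Corollary 1.** *Fix $\beta,\theta\in(0,1)$. Let $d\to\infty$, with $L=d^{o(1)}$ and $Cd\le n\le\theta n_W$. Then $\log m^\star=d^{2/3+o(1)}$ for $\kappa=\infty$, and $\log m^\star=d^{1/2+o(1)}$ for every sufficiently large fixed $\kappa$.*

For example, take $\alpha=d^{-3}$ and $\kappa=\infty$. With $n_W$ observations, $O(d^3)$ calls suffice. With $0.99\,n_W$ observations, the optimal budget is $\exp(d^{2/3+o(1)})$, and it has the same form with only $Cd$ observations.

Both proofs use the scale
$$\rho_0=\max\big\{(\Delta^2/d)^{1/3},\ (\Delta^2/(\kappa d))^{1/4}\big\}.$$
It satisfies
$$d\min\{\rho_0,\kappa\rho_0^2\}=\frac{\Delta^2}{\rho_0^2}=\Psi_0,\qquad\text{where }\ \Psi_0:=\min\{(d\Delta)^{2/3},\Delta\sqrt{\kappa d}\}.\tag{1}$$
If $\Delta\le\sqrt d$, then $\rho_0\le1$ and $\Psi=\Psi_0$. Otherwise $\Psi=d$. In both cases $\Psi\ge c\sqrt d$.

## 3. Kernel approximation of the input probability distribution

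### 3.1. Construction of the estimator

Let $n_0=\lfloor n/4\rfloor$ and
$$\widehat\Sigma=\frac1{2n_0}\sum_{i=1}^{n_0}(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^\top .$$
We call the remaining observations, of which there are at least $n/2$, the *centers*. Take $\rho=\rho_0$ if $\Delta\le\sqrt d$, and $\rho=L\sqrt d$ otherwise. Generate independently
$$X'_j=X_{I_j}+\sqrt2\,\rho\,\widehat\Sigma^{1/2}Z_j,\qquad 1\le j\le m,$$
where $X_{I_j}$ is a uniformly chosen center. Let $\widehat P_{n,m}$ be the proportion of these points that fail.

**Decision Criterion 1.** *Certify if $\widehat P_{n,m}+(\alpha-1/m)<\alpha$, that is, if no call fails.*

This rule is complete. It has the form used in [11], with safety margin $\alpha-1/m$.

### 3.2. Validity of the criterion

We use four known facts about a log-concave vector $X$ in $\mathbb R^d$ with density $f$.

- **(F1)** If $\operatorname{Cov}X\preceq3I$, then for every Borel set $G$ and every $r>0$,
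$$\mathbb P(\operatorname{dist}(X,G)\le r)\ge\min\{1/2,\ e^{cr/\sqrt{\log d}}\,\mathbb P(X\in G)\}.$$
This is Klartag's isoperimetric inequality [10], integrated in $r$. The dimension-free version in [5] is not needed here.
- **(F2)** If $X$ is centered with identity covariance, then $\mathbb E\|Z\|\le C\log d\ \mathbb E\|X\|$ for every gauge $\|\cdot\|$, that is, every nonnegative, convex, positively homogeneous function. This is [4, Theorem 1.5] combined with [10].
- **(F3)** We have $\sup f\le e^{d-h(X)}$ and $\mathbb P(|\log f(X)+h(X)|>t)\le2e^{-c\min(t^2/d,\,t)}$ [7, Corollaries 4.4 and 4.5].
- **(F4)** If $X$ is centered with covariance $\Sigma$, the empirical second-moment matrix of at least $Cd$ independent copies lies between $\Sigma/2$ and $2\Sigma$ with probability at least $1-e^{-c\sqrt d}$ [2].

**Lemma 1** (see Appendix A.1 for the proof). *If $X$ has a density in $\mathcal P_\kappa$ and $\operatorname{Cov}X\succeq I/2$, then for every $\rho>0$,*
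$$h(X+\rho Z)-h(X)\le\min\{C(\rho d+1)\log d,\ \kappa\rho^2d\}.$$

**Proposition 1.** *Let $d\ge d_0$, $n\ge Cd$ and $\Delta\ge\Delta_0$. Decision Criterion 1 is valid on $\mathcal P_\kappa$ with $m=\lceil\exp(C(L+\Psi\ell))\rceil$.*

**Proof.** Suppose that $\mu(\mathcal F)\ge\alpha$. Apply (F4) to the log-concave vectors $(X_{2i}-X_{2i-1})/\sqrt2$. Except with probability $\beta/3$, the matrix $\widehat\Sigma$ is within a factor $2$ of the covariance of $\mu$. Condition on such a value and choose coordinates in which $\widehat\Sigma=I$. Then $X\sim\mu$ satisfies $I/2\preceq\operatorname{Cov}X\preceq2I$.

Assume first that $\Delta\le\sqrt d$. Let $Y=X+\rho Z$, with density $f_Y$, and let $g_z=\mathcal N(z,\rho^2I)$.

*Step 1: many kernels give mass to $\mathcal F$.* By (F3), for $a=C(\sqrt{dL}+L)$, each of the events
$$f(X)>e^{-h(X)+a},\qquad f_Y(Y)<e^{-h(Y)-a}$$
has probability at most $\alpha/8$. Define
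$$\mathcal F'=\mathcal F\cap\{f\le e^{-h(X)+a}\},\qquad \pi(z)=\mathbb P(X\in\mathcal F'\mid Y=z),$$
$$G=\{z:\ \pi(z)\ge\alpha/4,\ f_Y(z)\ge e^{-h(Y)-a}\}.$$
Since $\mathbb P(X\in\mathcal F',\ \pi(Y)<\alpha/4)\le\alpha/4$, we have
$$\mathbb P(Y\in G)\ge7\alpha/8-\alpha/4-\alpha/8=\alpha/2.$$
For $z\in G$, Bayes' formula gives
$$g_z(\mathcal F)\ge e^{h(X)-a}\int_{\mathcal F'}f\,dg_z=e^{h(X)-a}\pi(z)f_Y(z)\ge q_0:=\frac\alpha4\,e^{h(X)-h(Y)-2a}.$$

*Step 2: some center is close to these kernels.* Let $k=2\log(3/\beta)$, and let $G_r$ be the closed $r$-neighborhood of $G$. Recall that $\alpha=e^{-\Delta}\log(1/\beta)/n$. By (F1) applied to $Y$, the choice $r=C\Delta\sqrt{\log d}$ gives $\mathbb P(Y\in G_r)\ge2k/n$.

Call $x$ *good* if $\mathbb P(x+\rho Z\in G_r)\ge k/n$. Then $X$ is good with probability at least $k/n$. Hence some center is good, except with probability $e^{-k/2}=\beta/3$.

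*Step 3: the calls find $\mathcal F$.* The Cauchy–Schwarz inequality gives
$$g_z(\mathcal F)^2\le g_{z'}(\mathcal F)\,e^{|z-z'|^2/\rho^2}.$$
Thus $g_{z'}(\mathcal F)\ge q:=q_0^2e^{-r^2/\rho^2}$ for all $z'\in G_r$. The noise $\sqrt2\rho Z_j$ is a sum of two independent $\mathcal N(0,\rho^2I)$ vectors. If a good center exists, each call therefore fails with probability at least $kq/n^2$. For $m\ge n^2/q$, the probability that no call fails is at most $e^{-k}\le\beta/3$.

By Lemma 1 and (1), both $h(Y)-h(X)$ and $r^2/\rho^2$ are at most $C\Psi\log d$. Also $\sqrt{dL}\le C\sqrt{d\Delta\ell}\le C\Psi\ell$. Hence $\log(n^2/q)\le C(L+\Psi\ell)$.

Assume now that $\Delta>\sqrt d$, so that $\rho=L\sqrt d$. By Borell's tail bound for log-concave measures, the ball $B$ of radius $C\rho$ around $\mathbb EX$ has mass at least $1-\alpha/2$. It contains a center, except with probability $\beta/3$. Lemma 1 with unit noise gives $h(X)\ge-Cd\log d$, so $\sup f\le e^{Cd\log d}$ by (F3). Thus $\mathcal F\cap B$ has volume at least $\frac\alpha2e^{-Cd\log d}$.

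A kernel centered in $B$ has density at least $c(4\pi\rho^2)^{-d/2}$ on $B$. Each call therefore fails with probability at least $\exp(-C(L+d\log d+d\log L))$. Since $d\log L\le L+d\log d$ and $\Psi=d$, the result follows. ∎

**Remark 3.2.1.** The rule also certifies codes that can fail. Suppose that $\Delta\le\sqrt d$, and that $y$ is convex and $1$-Lipschitz for the norm $|\widehat\Sigma^{-1/2}\cdot|$. By Jensen's inequality and Gaussian concentration, a call falls more than $t$ below the value at its center with probability at most $e^{-t^2/(4\rho^2)}$. Moreover, $\rho^2\log m\le C\Delta^2\ell$. If all observed outputs exceed $s^\star$ by $C\Delta\sqrt\ell$, the system is thus certified with conditional probability at least $1-1/m$.

## 4. Lower bound for inputs that look Gaussian

**Proposition 2.** *Under the assumptions of Theorem 1, consider a rule that is valid on $\mathcal P_\kappa$ and certifies the code $y_0\equiv s^\star+1$ with probability one when $\mu=\gamma_d$. Its budget satisfies $\log m\ge c(L+\Psi/\ell^5)$.*

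Propositions 1 and 2 together prove Theorem 1.

The construction hides the failure domain in a random direction, and confines the input by random walls that the sample does not reveal. A call close to an observation is unlikely to move far enough in the hidden direction. A call far from all observations is likely to cross many walls.

### 4.1. Construction of the walls

Replacing $\kappa$ by $\min(\kappa,d)$ shrinks the class without changing $\Psi$, so we assume $\kappa\le d$. Set
$$D=d-1,\quad b^2=1000\,\ell,\quad M=\frac{D}{20b^4},\quad \varepsilon=\frac1{b\kappa},\quad R=\sqrt D\,(1+b^{-2}).$$
The assumptions give $b\to\infty$, $b\le Cd^{1/40}$ and $M\ge cd^{9/10}$. In particular, the annulus
$$\mathcal A=\{w\in\mathbb R^D:\ \big||w|-\sqrt D\big|\le b\}$$
lies in the ball of radius $R$.

Let $\chi(x)$ equal $1$ for $x\le0$, $\cos^2(\pi x/(2\varepsilon))$ on $[0,\varepsilon]$, and $0$ for $x\ge\varepsilon$. This function is nonincreasing and log-concave. Let $\Lambda=N\gamma_D$, where $N=M/\bar\Phi(b)$. For $a,w\in\mathbb R^D$, put
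$$\chi_w(a)=\chi\big(\langle a,w\rangle/\sqrt D-b\big),\qquad \mathcal C(w)=\{a:\langle a,w\rangle>b\sqrt D\}.$$
Each $a$ represents a wall of thickness $\varepsilon$, and $1-\chi_w\le\mathbb 1_{\mathcal C(w)}$. Define
$$\lambda_\eta(r)=N\bar\Phi\big((b+\eta)\sqrt D/r\big),\qquad 
\lambda(|w|)=\int(1-\chi_w)\,d\Lambda=\int_0^\varepsilon\lambda_\eta(|w|)\,(-\chi'(\eta))\,d\eta .$$

**Lemma 2** (see Appendix A.2 for the proof).

1. *For $\eta\in[0,\varepsilon]$, on $[0,R]$ we have $\lambda_\eta\le3M$, $0\le\lambda_\eta'\le\sqrt D/(6b^2)$ and $0\le\lambda_\eta''\le1/6$. The same bounds hold for $\lambda$.*
2. *If $|w|,|w'|\le R$ and $\langle w,w'\rangle\le0.9D$, then $\Lambda(\mathcal C(w)\cap\mathcal C(w'))\le n^{-5}$.*
3. *If $w,w'\in\mathcal A$ and $|w-w'|\ge\rho\sqrt d$, with $4b/\sqrt d\le\rho\le1/b$, then*
$$H(w,w'):=\int\big(\sqrt{\chi_w}-\sqrt{\chi_{w'}}\big)^2d\Lambda\ \ge\ cMb\min\{\rho,\rho^2/\varepsilon\}-2\sqrt d .$$

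Let $\bar\lambda$ equal $\lambda$ on $[0,R]$, and extend it by $\bar\lambda'(r)=(\lambda'(R)-(r-R)/2)_+$ for $r\ge R$. By Lemma 2, $0\le\bar\lambda\le4M$. Moreover, since $\lambda'(0)=0$, the function
$$V(w)=|w|^2/2-\bar\lambda(|w|)$$
satisfies $I/2\preceq\nabla^2V\preceq3I/2$ almost everywhere. The term $\bar\lambda$ will cancel the average effect of the walls.

For a finite set $\omega$ of walls, define
$$f_\omega(w)=\prod_{a\in\omega}\chi_w(a),\qquad z_\omega=\int e^{-V}f_\omega,\qquad \nu_\omega(dw)=z_\omega^{-1}e^{-V(w)}f_\omega(w)\,dw.$$
Every $\nu_\omega$ is log-concave. Draw $\omega$ from the law whose density with respect to the Poisson process of intensity $\Lambda$ is proportional to $z_\omega^n$. Given $\omega$, draw $W_1,\dots,W_n$ independently from $\nu_\omega$. Let $\mathcal G$ be the event that all $W_i$ belong to $\mathcal A$ and that $\langle W_i,W_j\rangle\le D/2$ for all $i\ne j$.

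**Lemma 3** (see Appendix A.3 for the proof). *Given $(W_i)$, the set $\omega$ is a Poisson process of intensity $(\prod_i\chi_{W_i})\Lambda$. The law of $(W_i)$ is within $o(1)$ of $\gamma_D^{\otimes n}$ in total variation. Moreover, $\mathbb P(\mathcal G)=1-o(1)$ and $\mathbb P(|W_1|>R)\le2e^{-6M}$.*

### 4.2. Construction of the input distribution and of the failure domain

Let $T$ have density proportional to $e^{-t^2/2}$ for $t\le b$ and to $e^{b^2/2-bt}$ for $t\ge b$. Its law is log-concave and within $e^{-b^2/2}\le n^{-5}$ of $\gamma_1$ in total variation. Its log-density has derivative at least $-b$, so
$$\mathbb P(T\ge t-\delta)\le e^{b\delta}\,\mathbb P(T\ge t)\qquad(\delta\ge0).\tag{2}$$

Take independent copies $T_i$ of $T$ and a Haar orthogonal matrix $U$, all independent of $\omega$ and $(W_i)$. Set
$$X_i=U(T_i,W_i),\qquad v=Ue_1.$$
Given $(U,\omega)$, the $X_i$ are i.i.d. from a log-concave law $\mu$. By Lemma 3 and the rotation invariance of $\gamma_d$,
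$$\text{the law of }(U,X_1,\dots,X_n)\text{ is within }o(1)\text{ of }\mathrm{Haar}\otimes\gamma_d^{\otimes n}\text{ in total variation.}\tag{3}$$

**Lemma 4** (see Appendix A.4 for the proof). *We have $\mathbb E\,\kappa(\mu)\le4+2\kappa/b^2$. There is also a deterministic number $\tau$ such that, with probability $1-o(1)$,*
$$\log f_\omega(W_1)\ge\tau-\sqrt d\qquad\text{and}\qquad\max_i\log f_\omega(W_i)\le\tau+\sqrt d.$$

Choose $t^\star$ with $\mathbb P(T\ge t^\star)=\alpha e^{\Delta/4}$, and define
$$B_\omega=\{w\in\mathcal A:\log f_\omega(w)\ge\tau-\sqrt d\},\qquad 
\mathcal F=U\big([t^\star,\infty)\times B_\omega\big).$$
The code is $y=y_0-\mathbb 1_{\mathcal F}$.

By Lemmas 3 and 4, $\mathbb E\,\nu_\omega(B_\omega)=\mathbb P(W_1\in B_\omega)=1-o(1)$. Hence $\mu(\mathcal F)=\alpha e^{\Delta/4}\nu_\omega(B_\omega)\ge\alpha$ with probability $1-o(1)$. Markov's inequality gives $\mu\in\mathcal P_\kappa$ with probability at least $1-4/\kappa_0-o(1)$. Every valid rule therefore satisfies
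$$\mathbb P(\text{the rule certifies }y)\le\beta+4/\kappa_0+o(1).\tag{4}$$
We set $\beta'=\beta^{\exp(-\Delta_0/4)}>\beta$ and $\kappa_0=8/(\beta'-\beta)$.

### 4.3. Proof of Proposition 2

Let $x_1,\dots,x_m$ be the points called when the rule is run on $y_0$. They depend only on the sample and on the auxiliary randomness $\xi$. By (3), this run ends with certification with probability $1-o(1)$. If no $x_j$ belongs to $\mathcal F$, the run on $y$ is identical.

Write $U^{-1}x_j=(t_j,w_j)$, and set
$$\delta=\frac\Delta{2b},\qquad \rho=\min\{1/b,\ b^4\rho_0\}.$$
Since $\rho\ge cd^{-1/3}$, this value is admissible in Lemma 2(3). Let $E$ be the event $\max_iT_i<t^\star-\delta$. By (2),
$$\mathbb P(E)\ge(1-\alpha e^{3\Delta/4})^n=\Big(1-\frac{e^{-\Delta/4}\log(1/\beta)}n\Big)^n\ge\beta'-o(1).\tag{5}$$

*Calls close to an observation.* Suppose that $E$ holds, that $x_j\in\mathcal F$, and that $|w_j-W_i|<\rho\sqrt d$ for some $i$. Then $t_j-T_i>\delta$, so
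$$\frac{\langle x_j-X_i,v\rangle}{|x_j-X_i|}\ge\frac{\delta}{\sqrt{\delta^2+\rho^2d}}.$$
For a fixed unit vector $u$ and a uniform unit vector $v$, the spherical cap bound reads $\mathbb P(\langle u,v\rangle\ge t)\le e^{-dt^2/2}$. We apply (3) once, to the union over all $i$ and $j$. The probability that this case occurs is at most
$$mn\exp\big(-\tfrac14\min\{d,\delta^2/\rho^2\}\big)+o(1)\le mn\,e^{-c\Psi/\ell^5}+o(1),\tag{6}$$
because $\delta^2/\rho^2\ge\Psi_0/(4b^{10})$ by (1).

*Calls far from all observations.* Condition on $U$, $(T_i)$, $(W_i)$ and $\xi$, and assume that $\mathcal G$ holds. The calls are now fixed, and $\omega$ has the Poisson law of Lemma 3. Consider a point $w=w_j\in\mathcal A$ at distance at least $\rho\sqrt d$ from every $W_i$.

At most one index satisfies $\langle w,W_i\rangle>0.9D$. Indeed, two such indices would give
$$1.8D<|w|\,|W_i+W_k|\le R\sqrt{2R^2+D}<1.8D.$$
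Choose $i$ such that $\langle w,W_k\rangle\le0.9D$ for all $k\neq i$. The Poisson product formula gives
$$\log\mathbb E\sqrt{\frac{f_\omega(w)}{f_\omega(W_i)}}
=\int\big(\sqrt{\chi_w\chi_{W_i}}-\chi_{W_i}\big)\prod_{k\ne i}\chi_{W_k}\,d\Lambda .$$
The first factor has absolute value at most $1$ and vanishes outside $\mathcal C(w)\cup\mathcal C(W_i)$. By Lemma 2(2), removing the product changes the integral by at most $2n^{-4}$. Without the product, the integral equals
$$-\tfrac12H(w,W_i)+\tfrac12\big(\lambda(|W_i|)-\lambda(|w|)\big).$$
The second term is at most $\sqrt d$ by Lemma 2(1).

If $w\in B_\omega$ and $\log f_\omega(W_i)\le\tau+\sqrt d$, the square root above is at least $e^{-\sqrt d}$. By Markov's inequality and Lemma 2(3), these two conditions hold together with probability at most
$$\exp(-c\Gamma+C\sqrt d),\qquad \Gamma=Mb\min\{\rho,b\kappa\rho^2\}.$$
If $\rho=1/b$, then $\Gamma=M$. Otherwise $\Gamma\ge cb\Psi_0$ by (1). In both cases $\sqrt d=o(\Gamma)$ and $\Gamma\ge c\Psi/\ell^2$. Using Lemmas 3 and 4 for the exceptional events, the probability that some far call belongs to $\mathcal F$ is at most
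$$m\,e^{-c\Psi/\ell^2}+o(1).\tag{7}$$

*Conclusion.* We have $\ell=o(\Psi/\ell^5)$, since $\Psi\ge c\sqrt d$ and $\ell\le d^{1/20}$. Suppose that $\log m\le c'\Psi/\ell^5$ for a sufficiently small constant $c'$. Then (6) and (7) are $o(1)$. By (5), the rule certifies $y$ with probability at least $\beta'-o(1)$, which contradicts (4).

It remains to obtain the term $L$. Take $\mu=\gamma_d$, and let $\mathcal F$ consist of the points whose first coordinate $t$ satisfies $\bar\Phi(t)\in u+[0,\alpha]$ modulo $1$, with $u$ uniform on $[0,1]$. Then $p_{\rm f}=\alpha$, and each call of the run on $y_0$ belongs to $\mathcal F$ with probability $\alpha$. Validity forces $1-m\alpha\le\beta$, so $\log m\ge cL$. Averaging the two lower bounds completes the proof. ∎

## 5. Conclusions and prospect

The parametric input assumption of [11] can be replaced by log-concavity, but in high dimension the budget of code calls then grows as a stretched exponential. In the regime of Corollary 1, kernel sampling attains the optimal exponent, and neither adaptive sampling nor a different safety margin can improve it.

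Regularity also plays a different role. In the experiments of [11], the uniform model gives a larger variance reduction than the Gaussian one. Here, allowing sharp boundaries raises the exponent from $1/2$ to $2/3$.

Our constants are not explicit, so the theorem gives no numerical budget for small $d$. The two bounds differ by powers of $\log n$. We have not determined the optimal budget for $n$ smaller than a constant times $d$, for $n>\exp(d^{1/20})$, or in the window where $n/n_W$ tends to $1$ from below.

## A. Proofs

### A.1. Proof of Lemma 1

Let $\Sigma=\operatorname{Cov}X$. Since $\Sigma\succeq I/2$, we have $\operatorname{tr}\mathcal I\le2\kappa d$. De Bruijn's identity and the decrease of Fisher information under convolution give the bound $\kappa\rho^2d$.

For the other bound, center $X$. Write $f=e^{-\phi}$ with $\phi$ convex and lower semicontinuous, and put $h=h(X)$. Jensen's inequality gives $\phi(0)\le h$. Thus the convex body $\{\phi\le h+d\}$ has $0$ in its interior. Let $\|\cdot\|$ be its gauge. Convexity gives
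$$\|x\|\le1+(\phi(x)-h)_+/d.$$
By (F3), $\mathbb E(\phi(X)-h)_+=\mathbb E(h-\phi(X))_+\le d$, so $\mathbb E\|X\|\le2$. Jensen's inequality and (F2) now yield
$$\mathbb E\|Z\|\le\sqrt2\,\mathbb E\|\Sigma^{1/2}Z\|\le C\log d.$$

Let $K=\lceil\|Z\|\rceil$ and $Y=X+\rho Z$. Then $\phi(Z/K)\le h+d$, and $Y/(1+\rho K)$ is a convex combination of $X$ and $Z/K$. Bound the entropy of $Y$ given $K=k$ by its cross-entropy with the density $(1+\rho k)^{-d}f(\cdot/(1+\rho k))$. Since $X$ is independent of $K$, this gives
$$h(Y\mid K=k)\le d\log(1+\rho k)+\frac{h+\rho k(h+d)}{1+\rho k}\le h+2\rho kd.$$
The Shannon entropy of the positive integer variable $K$ is at most $1+\log\mathbb EK\le\mathbb EK$. Therefore $h(Y)\le h+(2\rho d+1)\,\mathbb EK$, as required. ∎

### A.2. Proof of Lemma 2

The standard Gaussian tail bounds give $Mb\le N\varphi(b)\le1.01Mb$. In particular, $N\le de^{b^2/2}$. We also have $\varphi(b-1/b)\le e\,\varphi(b)$. By monotonicity,
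$$Nu^k\varphi(u)\le3Mb^{k+1}\qquad(u\ge b-1/b,\ -1\le k\le5).\tag{8}$$

(1) For $r\le R$, the number $u=(b+\eta)\sqrt D/r$ is at least $b-1/b$. The claims follow from (8) and
$$\lambda_\eta\le\frac{N\varphi(u)}u,\qquad
\lambda_\eta'=\frac{N\varphi(u)u^2}{(b+\eta)\sqrt D},\qquad
\lambda_\eta''=\frac{N\varphi(u)u^3(u^2-2)}{(b+\eta)^2D}.$$
The function $\lambda$ is an average of the $\lambda_\eta$.

(2) We have $|w+w'|^2\le3.9D$, and $\langle a,w+w'\rangle>2b\sqrt D$ on $\mathcal C(w)\cap\mathcal C(w')$. The measure of this set is at most $Ne^{-2b^2/3.9}\le de^{-b^2/80}\le n^{-5}$.

(3) Let $e,e'$ be the directions of $w,w'$. Their angle $\vartheta'$ is at least $\vartheta:=\rho/2$, since $\sqrt D|e-e'|\ge\rho\sqrt d-2b$. Under $\gamma_D$, write
$$\langle a,e\rangle=G,\qquad \langle a,e'\rangle=G\cos\vartheta'+G'\sin\vartheta',$$
with $G,G'$ independent standard normal variables.

Put $\zeta=\max(\varepsilon,\sin\vartheta)\le1/b$. The set $\{\zeta/2<G-b<\zeta,\ G'<-1\}$ has $\Lambda$-measure at least $cMb\zeta$. On this set, $\langle a,e'\rangle\le G-\sin\vartheta$, whether $\vartheta'$ is acute or not. Moreover, for $x\in(\zeta/2,\zeta)$,
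$$\sqrt{\chi(x-\sin\vartheta)}-\sqrt{\chi(x)}\ge c\min\{1,\sin\vartheta/\varepsilon\}.$$
Indeed, if $\sin\vartheta\ge\varepsilon$, the first term is $1$ and the second is at most $\cos(\pi/4)$. Otherwise, $\sqrt\chi$ has slope at most $-c/\varepsilon$ on $[x-\frac14\sin\vartheta,x]\subset[\varepsilon/4,\varepsilon]$. Consequently,
$$H(\sqrt De,\sqrt De')\ge cMb\min\{\rho,\rho^2/\varepsilon\}.$$

Finally, $\chi_{re}(a)$ is nonincreasing in $r\ge0$. Part (1) therefore gives
$$H(w,\sqrt De)\le\int|\chi_w-\chi_{\sqrt De}|\,d\Lambda=\big|\lambda(|w|)-\lambda(\sqrt D)\big|\le\sqrt d,$$
and likewise for $w'$. The triangle inequality in $L^2(\Lambda)$ completes the proof. ∎

### A.3. Proof of Lemma 3

The factor $z_\omega^n$ cancels the normalizing constants of the sample. With respect to the product of the Poisson law and Lebesgue measure, the joint density of $(\omega,(W_i))$ is thus proportional to
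$$\prod_ie^{-V(w_i)}\prod_{a\in\omega}\prod_i\chi_{w_i}(a).$$
This identifies the conditional law of $\omega$. Integrating over $\omega$, the density of $(W_i)$ with respect to $\gamma_D^{\otimes n}$ is proportional to $e^Q$, where
$$Q=\sum_i\bar\lambda(|w_i|)-\int\Big(1-\prod_i\chi_{w_i}\Big)d\Lambda.$$

Given the other observations, the density of $W_i$ with respect to $\gamma_D$ is proportional to
$$\exp\Big(\bar\lambda(|w|)-\int(1-\chi_w)\prod_{j\ne i}\chi_{W_j}\,d\Lambda\Big).$$
This function is at most $e^{4M}$ everywhere. It is at least $1$ on the ball of radius $R$, which has Gaussian mass at least $1/2$. The conditional law of $W_i$ is therefore at most $2e^{4M}\gamma_D$. Gaussian tail bounds give
$$\mathbb P(|W_i|>R)\le2e^{4M-D/(2b^4)}=2e^{-6M},$$
$$\mathbb P\big(\langle W_i,W_j\rangle>D/2,\ |W_j|\le R\big)\le2e^{4M-D/9}\le2e^{-6M}.$$

Let $\mathcal G_0$ be the event that all norms are at most $R$ and all pairwise inner products are at most $D/2$. Since $\ell=o(M)$, it has probability $1-o(1)$, both for $(W_i)$ and under $\gamma_D^{\otimes n}$. On $\mathcal G_0$, we have $\bar\lambda(|w_i|)=\int(1-\chi_{w_i})\,d\Lambda$. Bonferroni's inequalities and Lemma 2(2) then give
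$$0\le Q\le\sum_{i<j}\Lambda(\mathcal C(w_i)\cap\mathcal C(w_j))\le n^{-3}.$$
This proves the total variation bound. Finally, $\gamma_D(\mathcal A^c)\le2e^{-(b-1)^2/2}\le n^{-5}$, so $\mathbb P(\mathcal G)=1-o(1)$. ∎

### A.4. Proof of Lemma 4

*Regularity.* The density of $\nu_\omega$ has a Lipschitz gradient and integrable derivatives up to order two. Integration by parts shows that $\operatorname{tr}\mathcal I(\nu_\omega)$ is the mean Laplacian of minus its logarithm. On $(0,\varepsilon)$, we have $(-\log\chi)''=\pi^2/(2\varepsilon^2\chi)$. By Lemma 3 and Campbell's formula,
$$\mathbb E\operatorname{tr}\mathcal I(\nu_\omega)\le\frac{3D}2+\frac{\pi^2}{2\varepsilon^2}\,\mathbb EJ(W_1),\qquad 
J(w)=\int\mathbb 1_{\{0<\langle a,w\rangle/\sqrt D-b<\varepsilon\}}\frac{|a|^2}D\,d\Lambda(a).$$

For $|w|\le R$, set $u=(b+\eta)\sqrt D/|w|$. Then (8) gives
$$J(w)\le\int_0^\varepsilon N\varphi(u)\,\frac ub\Big(1+\frac{u^2}D\Big)d\eta\le4Mb\varepsilon .$$
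For every $w$, we have $J(w)\le N\le n^{501}$. Since $\mathbb P(|W_1|>R)\le2e^{-6M}$ and $1/\varepsilon\le bd$, the event $|W_1|>R$ contributes $o(1)$. Hence
$$\mathbb E\operatorname{tr}\mathcal I(\nu_\omega)\le3D/2+D\kappa/b^2+o(1).$$
The Brascamp–Lieb inequality gives $\operatorname{Cov}(\nu_\omega)\preceq2I$. The variance and Fisher information of $T$ are bounded by absolute constants. The bound on $\mathbb E\,\kappa(\mu)$ follows.

*Level of the observations.* Let $g(|w|)=\int\chi_w\log\chi_w\,d\Lambda$ and $\tau=g(\sqrt D)$. The function $\chi\log\chi$ vanishes outside $(0,\varepsilon)$ and has total variation $2/e<1$. Thus $g$ is a signed mixture of the $\lambda_\eta$, of total variation less than $1$. By Lemma 2(1), $|g(|w|)-\tau|\le\sqrt d/(6b)$ on $\mathcal A$.

Condition on $(W_i)$, and assume that $\mathcal G$ holds. Then $\log f_\omega(W_i)$ is a Poisson sum of nonpositive terms. By Lemma 2(2), its mean is within $n^{-4}$ of $g(|W_i|)$, and hence within $\sqrt d/2$ of $\tau$. Its variance is at most
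$$\int\chi_{W_i}\log^2\chi_{W_i}\,d\Lambda\le\Lambda(\mathcal C(W_i))\le3M.$$
Chebyshev's inequality gives
$$\mathbb P\big(\log f_\omega(W_1)<\tau-\sqrt d\big)\le12M/d=o(1).$$
For the upper tail, apply $e^x-1-x\le x^2/2$, valid for $x\le0$, in the Poisson exponential formula. Chernoff's bound gives
$$\mathbb P\big(\log f_\omega(W_i)>\tau+\sqrt d\big)\le e^{-d/(24M)}\le n^{-5}.$$
A union bound over $i$ completes the proof. ∎
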